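# Live Synthesis under Rolling Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Live synthesis constructs an implementation that replaces a running system and honors the obligations this system leaves open. Always-on services are usually replicated, and their replicas are replaced many times, one after another. We study the resulting synthesis problem for synchronous replicas that read a common input, see every update signal, and lose their memory when they are replaced. All implementations are synthesized together from an LTL specification. The admissible updates are given by a fixed ω-regular policy that restricts their order but not their timing. We determine the complexity for every such policy. Synthesis is decidable if and only if the policy admits no *relay*, an infinite chain of instances each of which is started while its predecessor is running. Without relays, the problem is $(w+1)$-EXPTIME-complete, where $w$ is the largest number of distinct start times among the running instances. With a relay, it is $\Sigma^0_1$-complete, already for co-safety specifications. For safety specifications, it is $(w+1)$-EXPTIME-complete under every policy. In all cases, including the undecidable ones, every realizable specification has a finite-state implementation.

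## 1 Introduction

Reactive synthesis turns a temporal specification into an implementation that is meant to run forever. Deployed implementations, however, are replaced long before the service they provide ends. Finkbeiner, Klein, and Metzger [8] introduced *live synthesis* to account for this. A new implementation must satisfy its own specification and also discharge the obligations of its predecessor, such as unanswered requests. For one update of a given monolithic system, they show that the problem is 2EXPTIME-complete.

Their motivating object is larger: an always-on system that passes through a whole sequence of implementations. Such a system typically stays available by *rolling updates*, in which some replicas are restarted while the others keep running. Instances of different ages then have to cooperate, although each knows only what has happened since its own start. An obligation may even outlive every instance that saw it arise. The basic question is for which ways of updating a system its implementations can still be synthesized.

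In this paper, we answer this question for synchronous replicas with a common input that includes the update signals. A restart erases the memory of a replica. An *update policy* is an ω-regular constraint on the order of the restarts, whose timing is left to the environment. Two features of the policy determine the complexity. Its *width* $w$ is the largest number of distinct start times among simultaneously running instances. A *relay* is an infinite chain of instances in which each is started while the previous one is still running.

| Policy | Safety specifications | LTL specifications |
|---|---|---|
| without relays | $(w+1)$-EXPTIME-complete | $(w+1)$-EXPTIME-complete |
| with a relay | $(w+1)$-EXPTIME-complete | $\Sigma^0_1$-complete, even for co-safety |

The existence of a relay is decidable. Moreover, under every policy, finite-state implementations realize every realizable LTL specification.

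The undecidability does not stem from incomparable information, its usual source in distributed synthesis [9, 18]. In every step, an older instance has seen everything that a younger one has seen. With perfect recall, such a hierarchy guarantees decidability, even if its order changes over time [4]. With restarts, a single obligation makes synthesis undecidable for two replicas that are updated in turn and have no other input.

## 2 Running Example – Replicated Server

A server runs on two replicas, which an operator updates alternately. The time from one update to the next is a *round* and lasts between $1$ and $H$ steps. In each round, the older replica is the next to be replaced. It raises the signal *drain* in the step that it expects to be the last of the round, and in step $H$ at the latest. Accordingly, the next update comes *early*, *on time*, or *late*.

No forecast is always right, so we only rule out a permanent bias:

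> Eventually, two consecutive updates are on time, or both an early and a late update have occurred.

One solution is to forecast that the current round is as long as the previous one. The round lengths are bounded, so they either move in both directions or become constant.

This is the only solution. Let $\pi_p(n)$ be the forecast of replica $p$ if the first round of its life had length $n$. If the operator uses the lengths $n,n',n,n',\dots$, then successive instances of a replica see the same input and repeat the same error. The obligation therefore demands

$$\operatorname{sgn}(n'-\pi_1(n))=-\operatorname{sgn}(n-\pi_2(n'))\qquad\text{for all } n,n'.$$

Thus $\pi_1$ and $\pi_2$ are mutually inverse increasing maps on $\{1,\dots,H\}$, and both are the identity.

The obligation never compares the lengths of two rounds, yet it forces the implementation to reproduce them exactly. Section 6.2 shows that every relay has this effect.

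## 3 Preliminaries

*Linear Temporal Logic.* We use LTL with the operators $\mathsf X,\mathsf U,\mathsf R,\mathsf F,\mathsf G$. The size $|\varphi|$ counts distinct subformulas and atomic propositions. A property is a *safety* property if every violating trace has a prefix all of whose extensions are violating. The complements of safety properties are the *co-safety* properties, called obligation properties in [8]. Every formula has an equivalent nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states [20]. Every first-order sentence over infinite words can be effectively translated into LTL [11].

*Automata and Games.* A Büchi automaton with $n$ states can be determinized into a parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [17]. In a parity game with finitely many priorities, even on an infinite arena, each player has a single positional strategy that wins from all of that player's winning positions [21]. A finite game with $n$ positions and $d$ priorities is solvable in time $n^{O(d)}$.

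*Complexity.* Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME is deterministic time $\exp_j(\mathrm{poly}(n))$. Alternating space $\exp_j(\mathrm{poly}(n))$ equals $(j+1)$-EXPTIME [6]. The class $\Sigma^0_1$ consists of the recursively enumerable problems.

## 4 Rolling Updates

Fix a set $P=\{1,\dots,k\}$ of replicas. A *schedule* is a word $\rho\in(2^P)^\omega$ with $\rho_0=P$, where $\rho_t$ contains the replicas restarted in step $t$. A step is an *update* if $\rho_t\ne\emptyset$ and is *idle* otherwise. An *instance* is a pair $(p,s)$ with $p\in\rho_s$. It is *running* from step $s$ up to, but excluding, the next restart of $p$.

**Definition 1 (Update Policy).** A *policy* is a nonempty ω-regular set $\Pi$ of schedules such that membership in $\Pi$ depends only on the sequence of nonempty letters.

As in the universal live updates of [8], an update may thus arrive at any time.

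The inputs $I$ contain an update signal $up_p$ for every replica $p$, and the replicas have disjoint sets $O_p$ of outputs. Let $\Sigma=2^I$ and $R(a)=\{p\mid up_p\in a\}$ for $a\in\Sigma$. An input $x\in\Sigma^\omega$ *follows* $\Pi$ if $R(x_0)R(x_1)\cdots\in\Pi$.

An *implementation* is a tuple of functions $f_p:\Sigma^+\to 2^{O_p}$. If the instance $(p,s)$ is running in step $t$, it outputs $f_p(x_s\cdots x_t)$. The inputs and outputs together form the *trace* on $x$. An implementation is *finite-state* if each $f_p$ is computed by a finite transition system.

**Definition 2 (Rolling Live Synthesis).** For a fixed policy $\Pi$, the problem $\mathrm{Synth}(\Pi)$ takes $I$, $(O_p)_{p\in P}$, and an LTL formula $\varphi$. It asks whether $\varphi$ is *realizable*, that is, whether some implementation satisfies $\varphi$ on every input that follows $\Pi$.

The first letter that an instance reads can name the version to be installed, so $f_p$ describes all versions for replica $p$ at once. Separate LiveLTL specifications for the versions translate into one LTL formula of linear size (Appendix A). A channel of fixed width, for example for handing over state, is modeled by inputs that $\varphi$ assumes to repeat outputs of the previous step. Our upper bounds therefore cover these features.

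**Definition 3 (Relay and Width).** A *relay* in a schedule is an infinite sequence of instances $(p_j,s_j)$ such that $s_j<s_{j+1}$ and $(p_j,s_j)$ is running in step $s_{j+1}$. A policy is *relay-free* if none of its schedules has a relay. Its *width* is the maximum, over all its schedules and all steps, of the number of distinct start times of running instances.

Let $\rho^\infty$ be the set of replicas that $\rho$ restarts infinitely often. We call $\rho$ *staggered* if $\rho_t=\rho^\infty$ holds for only finitely many $t$.

**Lemma 1 (Relays).** *The following conditions on a policy $\Pi$ are equivalent and decidable.*

1. *Some schedule in $\Pi$ has a relay.*
2. *Some schedule in $\Pi$ is staggered.*
3. *Some schedule $U_0U_1\cdots$ in $\Pi$ without idle steps has a periodic relay $(p_j,e_j)_{j\geq 0}$: there are $h\ge2$ and $L\ge1$ with $p_{j+h}=p_j$, $e_{j+h}=e_j+L$, and $U_{i+L}=U_i$ for all $j\geq 0$ and $i\ge e_0$.*

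*Proof.* (1) ⇒ (2). Suppose that $\rho$ has a relay and is not staggered. Choose $j_0$ such that only replicas in $\rho^\infty$ are restarted from step $s_{j_0}$ on, and choose $t>s_{j_0}$ with $\rho_t=\rho^\infty$. Let $j$ be maximal with $s_j<t$. Then $p_j$ is restarted in step $t\le s_{j+1}$, a contradiction.

(2) ⇒ (3). The staggered schedules form an ω-regular set. Hence (2) is decidable, and it implies that $\Pi$ contains an ultimately periodic staggered schedule. This schedule has infinitely many updates. Deleting its idle steps gives $U\in\Pi$ and a period $\ell$ with $U_{i+\ell}=U_i\subsetneq U^\infty$ for all large $i$.

For large $i$, let $p(i)=\min(U^\infty\setminus U_i)$, and let $b(i)$ be the last restart of $p(i)$ before $i$. Then $i-\ell<b(i)<i$ and $b(i+\ell)=b(i)+\ell$. So $b$ induces a map without fixed points on the residues modulo $\ell$, and this map has a cycle of some length $h\ge2$. Following the cycle backwards yields large indices $e_0<e_1<\cdots$ with $b(e_{j+1})=e_j$, where $e_{j+h}-e_j$ is a constant multiple of $\ell$. Put $p_j=p(e_{j+1})$.

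(3) ⇒ (1) is immediate. ∎

**Theorem 1 (Classification).** *Let $\Pi$ be a policy of width $w$.*

1. *If $\Pi$ is relay-free, then $\mathrm{Synth}(\Pi)$ is $(w+1)$-EXPTIME-complete.*
2. *Otherwise, $\mathrm{Synth}(\Pi)$ is $\Sigma^0_1$-complete, even for co-safety specifications.*
3. *For safety specifications, $\mathrm{Synth}(\Pi)$ is $(w+1)$-EXPTIME-complete.*
4. *Every realizable specification has a finite-state implementation.*

The theorem combines Theorems 2 to 5 below.

*Example 1.* The policy that allows any finite number of arbitrary updates is relay-free and has width $k$. So is the policy that allows arbitrary updates, provided that all replicas are restarted together infinitely often. Updating $k\geq 2$ replicas forever in round-robin order, as in the running example, creates a relay.

## 5 Views

We now describe instances by what they have seen and restate synthesis in terms of automata.

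### 5.1 Levels and Signatures

For $v=a_0\cdots a_n\in\Sigma^+$, let

$$\mathrm{own}(v)=R(a_0)\setminus\bigl(R(a_1)\cup\dots\cup R(a_n)\bigr).$$

The word $v$ is a *view* if $\mathrm{own}(v)\neq\emptyset$. A *view suffix* of a word is a suffix that is a view. The view suffixes of an input prefix are exactly the words read by the running instances, and their sets of owners are disjoint.

The *level* of a view is the largest number of view suffixes of any of its prefixes. The empty word $\varepsilon$ has level $0$. Let $C_m$ consist of $\varepsilon$ and the views of level at most $m$. The *signature* $\mathrm{sig}(\eta)$ of a finite word lists the owners and the level of each view suffix of $\eta$, longest first. The number of signatures depends only on $k$. We use three facts.

- **(V1)** $C_m$ is closed under prefixes.
- **(V2)** If a view $u$ is a proper suffix of a view $v$, then $u$ has a smaller level than $v$.
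- **(V3)** $\mathrm{sig}(\eta)$ and $a$ determine $\mathrm{sig}(\eta a)$, and they determine which view suffixes of $\eta$ extend to view suffixes of $\eta a$.

Fact (V1) is immediate. For (V2), every nonempty prefix of $u$ is a proper suffix of a prefix of $v$, and the latter is itself a view. For (V3), note that $\mathrm{own}(ua)=\mathrm{own}(u)\setminus R(a)$, and that $a$ is a new view suffix exactly if $R(a)\neq\emptyset$. The level of $ua$ is the maximum of the level of $u$ and the position of $ua$ in the new list, counted from the end.

Let $[\eta]_m$ be the longest suffix of $\eta$ in $C_m$. By (V1),

$$[\eta a]_m=\bigl[\,[\eta]_m\,a\,\bigr]_m.$$

### 5.2 Strategies on Views

An *$m$-strategy* is a function $F:C_m\to\Omega$ into a finite set. For $c\in C_m$, the list $\mathrm{out}_F(c)$ contains the values $F(u)$ for all suffixes $u\in C_m$ of $c$, longest first. The *outcome* of $F$ on $x\in\Sigma^\omega$ is the sequence of the letters $\bigl(x_t,\mathrm{out}_F([x_0\cdots x_t]_m)\bigr)$.

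**Definition 4 ($m$-Problem).** An *$m$-problem* is a nondeterministic Büchi automaton $\mathcal B$ over $\Sigma\times\Omega^{\le m+1}$, with states $Q$ and initial state $q_0$. A *solution* is an $m$-strategy none of whose outcomes is accepted. The *size* of the problem is $N=\max(|Q|,|\Sigma|,\log|\Omega|)$. The problem is *relay-free* if the input of every accepted word has a schedule without relays.

The *run graph* of $F$ has the nodes $C_m\times Q$ and the initial node $(\varepsilon,q_0)$. It has an $a$-edge from $(c,q)$ to $([ca]_m,q')$ if $\mathcal B$ can move from $q$ to $q'$ on the letter $(a,\mathrm{out}_F([ca]_m))$. Thus $F$ is a solution exactly if no path from the initial node is accepting.

**Lemma 2 (Translation).** *Let $\Pi$ have width $w$. From $\varphi$ one can construct, in exponential time, a $w$-problem of size $2^{O(|\varphi|)}$ that is solvable if and only if $\varphi$ is realizable. Finite-state solutions yield finite-state implementations. If $\Pi$ is relay-free, so is the problem.*

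*Proof.* On inputs that follow $\Pi$, all views have level at most $w$. Let $\Omega=2^{\bigcup_p O_p}$, and identify implementations with $w$-strategies by $f_p(v)=F(v)\cap O_p$. The automaton tracks the signature of the input, which tells it which list entry belongs to which replica. It thereby reconstructs the trace, on which it runs the product of Büchi automata for $\neg\varphi$ and $\Pi$. ∎

**Theorem 2 (Finite-State Implementations).** *Under every policy, every realizable LTL specification has a finite-state implementation. In particular, $\mathrm{Synth}(\Pi)\in\Sigma^0_1$, and an implementation can be computed whenever one exists.*

The proof, in Appendix B.1, ranks the run graph by ordinals and folds the views onto finitely many representatives without increasing any rank.

## 6 Synthesis

### 6.1 Relay-Free Policies

We eliminate the levels from the top. The key step shows that the views of the highest level need only a bounded memory, provided that they may consult advice attached to the views of lower levels. The advice then becomes an additional output of the lower levels. The absence of relays enters through the following lemma.

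**Lemma 3 (Stabilization).** *Let the schedule of $x$ have no relay, and let $c_t=[x_0\cdots x_t]_m$. Then $|c_t|\le1$ for infinitely many $t$, or $c_{t+1}=c_tx_{t+1}$ for all but finitely many $t$.*

*Proof.* Suppose not. Then $|c_t|\ge2$ from some step on, and after this step there are infinitely many $t$ with $c_{t+1}\ne c_tx_{t+1}$. Enumerate them as $t_0<t_1<\cdots$, and let $c_{t_j}$ begin in step $s_j$. The word $c_{t_j+1}$ begins in step $s_{j+1}$. It is a proper suffix of $c_{t_j}x_{t_j+1}$ of length at least two, so $s_j<s_{j+1}\le t_j$. Choosing $p_j\in\mathrm{own}(c_{t_j})$ gives a relay $(p_j,s_j)$. ∎

Fix a relay-free $m$-problem of size $N$, with $m\geq 1$.

*Counters.* Let $K=(|\Sigma|+1)|Q|+1$ and $\hat Q=Q\times\{0,\dots,2K\}$. We extend the run graph by a counter that starts at $0$. On an edge into $(c',q')$, the counter is incremented if it is even and $q'$ is accepting, or if it is odd and $|c'|\le1$. It stops at $2K$, which we call an *overflow*.

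A solution cannot reach an overflow. There are at most $K-1$ nodes $(c',q')$ with $|c'|\le1$. An overflowing path therefore visits one of them twice with an accepting state in between, which gives a reachable accepting cycle.

*Inner and Outer Words.* A view $va$ is *inner* if both $v$ and $va$ have level $m$. All other words in $C_m$ are *outer*. A *core* $E$ assigns a value in $\Omega$ to every outer word. By (V2), it determines the list $\mathrm{out}_E(c)$ for every outer $c$. A step from $c\in C_m$ on a letter $a$ is of one of three kinds.

- **(S1)** $c\in C_{m-1}$. Then $[ca]_m$ is outer.
- **(S2)** $c$ has level $m$ and $ca\in C_m$. Then $ca$ is inner, and we say that $a$ *continues* $c$.
- **(S3)** $c$ has level $m$ and $ca\notin C_m$. Then $[ca]_m=[ga]_m$ for $g=[c]_{m-1}$, and this word is outer.

Indeed, in (S1) and (S3), every nonempty suffix of $ca$ in $C_m$ has the form $ua$ with $u\in C_{m-1}$, by (V1) and (V2). Whether $a$ continues $c$ depends only on $a$ and $\mathrm{sig}(c)$, so we also say that $a$ continues this signature. Idle letters always do.

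For $X\subseteq\hat Q$ and an outer word $c'$, let $\mathrm{Post}(X,a,c')$ be the set of successors of $X$ on the letter $(a,\mathrm{out}_E(c'))$, with the counter updated for the target $c'$.

*The Game of the Top Level.* Let $\mathcal D$ be a deterministic parity automaton with the following property. For each $X\subseteq\hat Q$ it has a state $d_X$ from which it accepts exactly the words on which $\mathcal B$ has no accepting run from a state occurring in $X$. A disjoint union of complemented determinizations achieves this with $2^{\mathrm{poly}(N)}$ states and $O(N)$ priorities.

Let $E$ be a core, and let $S$ assign a set $S(c)\subseteq\hat Q$ to every outer word $c$. The positions of the game $\mathcal G(E,S)$ are the tuples $(g,\sigma,X,d)$, where $g\in C_{m-1}$, $\sigma$ is the signature of a view of level $m$, $X\subseteq\hat Q$, and $d$ is a state of $\mathcal D$. A position is *bad* if $X$ contains an overflow, or if

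$$\mathrm{Post}(X,a,[ga]_m)\not\subseteq S([ga]_m)$$

for some letter $a$ that does not continue $\sigma$.

In each move, the environment picks a letter $a$ that continues $\sigma$, and the system answers with $z\in\Omega$. The first component becomes $g'=[ga]_{m-1}$, and $\sigma$ is updated by (V3). The components $X$ and $d$ are replaced by their successors on the letter $(a,\,z\cdot\mathrm{out}_E(g'))$, where counters are updated as for a target of length at least two. The system wins if no bad position occurs and the run of $\mathcal D$ is accepting. This is a parity game, in general on an infinite arena.

**Definition 5 (Certificate).** The pair $(E,S)$ is a *certificate* if the following conditions hold.

- **(C1)** $(q_0,0)\in S(\varepsilon)$, and no set $S(c)$ contains an overflow.
- **(C2)** $\mathrm{Post}(S(c),a,[ca]_m)\subseteq S([ca]_m)$ for all $c\in C_{m-1}$ and $a\in\Sigma$.
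- **(C3)** The part of the run graph on $C_{m-1}\times Q$, which is determined by $E$, has no accepting path from a node $(c,q)$ with $q$ occurring in $S(c)$.
- **(C4)** For every outer word $c$ of level $m$, the system wins $\mathcal G(E,S)$ from the position $\mathrm{pos}(c)=([c]_{m-1},\mathrm{sig}(c),S(c),d_{S(c)})$.

Let $M$ be the set of all tuples $(\sigma,X,d,z)$ with components as above, so that $|M|\leq 2^{\mathrm{poly}(N)}$. Two functions $\mathrm{init}:C_{m-1}\times\Sigma\to M$ and $\mathrm{next}:C_{m-1}\times M\times\Sigma\to M$ assign a memory state to every view $va$ of level $m$:

$$\mu(va)=\begin{cases}\mathrm{init}(v,a)&\text{if } v\in C_{m-1},\\ \mathrm{next}([v]_{m-1},\mu(v),a)&\text{otherwise.}\end{cases}$$

An $m$-strategy is *advised* if, for some such functions, its value on every view $v$ of level $m$ is the last component of $\mu(v)$.

**Lemma 4 (Certificates).** *For a relay-free $m$-problem, the following are equivalent: it has a solution; it has a certificate; it has an advised solution.*

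*Proof.* Let $F$ be a solution. Let $E$ be its restriction to the outer words, and let $S(c)$ contain the extended states that are reachable together with $c$. No overflow and no accepting path is reachable, so (C1) to (C3) hold.

For (C4), the system answers the letters $a_1\cdots a_i$ with $F(ca_1\cdots a_i)$. The component $X$ then contains only extended states that are reachable together with $ca_1\cdots a_i$. By (S3) and the definition of $S$, no position is bad. A rejecting run of $\mathcal D$ would give a reachable accepting path. So $(E,S)$ is a certificate.

Now let $(E,S)$ be a certificate. Fix a positional strategy that wins from all winning positions of the system. We extend $E$ to a strategy $F$, and $\mathrm{pos}$ to the inner words, by induction on their length. For an inner word $va$, let $F(va)$ be the answer to $a$ in $\mathrm{pos}(v)$, and let $\mathrm{pos}(va)$ be the resulting position. The first two components of $\mathrm{pos}(v)$ are always $[v]_{m-1}$ and $\mathrm{sig}(v)$. Hence $F$ is advised, with $\mu(v)$ consisting of the last three components of $\mathrm{pos}(v)$ and the value $F(v)$.

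Put $X(c)=S(c)$ for outer $c$, and let $X(c)$ be the third component of $\mathrm{pos}(c)$ for inner $c$. Every reachable extended node $(c,\hat q)$ satisfies $\hat q\in X(c)$. This holds initially by (C1). Steps (S1) preserve it by (C2), steps (S2) by the rules of the game, and steps (S3) because $\mathrm{pos}(c)$ is not bad. In particular, no overflow is reachable.

Suppose that some path from the initial node is accepting. Its input has no relay. Since its counter does not overflow, it visits words of length at most one only finitely often. By Lemma 3, it eventually only appends letters, and so its level is eventually constant.

If this level is below $m$, then (C3) is violated. If it is $m$, let $c$ be the last outer word on the path. By (S1), $c$ has level $m$, and all later steps are of kind (S2). These steps form a play from $\mathrm{pos}(c)$ that follows the winning strategy. But $\mathcal B$ has an accepting run on this play from a state occurring in $S(c)$, a contradiction. Hence $F$ is an advised solution. The remaining implication is trivial. ∎

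**Lemma 5 (Level Elimination).** *For $m\ge2$, a relay-free $m$-problem of size $N$ can be transformed into a relay-free $(m-1)$-problem of size $N'=2^{\mathrm{poly}(N)}$ that is solvable if and only if the given one is. The transformation takes time $2^{\mathrm{poly}(N')}$.*

*Proof.* Let $\Omega'=\Omega\times M^{\Sigma}\times M^{M\times\Sigma}$. An $(m-1)$-strategy $F'$ over $\Omega'$ assigns to each $u\in C_{m-1}$ a value and two tables $\mathrm{init}(u,\cdot)$ and $\mathrm{next}(u,\cdot,\cdot)$. It thus defines an advised $m$-strategy $F$, and every advised strategy arises in this way. We construct an automaton $\mathcal B'$ that reads the outcome of $F'$, reconstructs the outcome of $F$, and simulates $\mathcal B$ on it. The equivalence then follows from Lemma 4, and $\mathcal B'$ is relay-free because $\mathcal B$ is.

After an input prefix $\eta$, the automaton stores a state of $\mathcal B$, the signature of $\eta$, and a function $\kappa:\Sigma\to M$. The invariant is that $\kappa(a)=\mu(v)$ whenever $\eta a$ has a view suffix $v$ of level $m$. Initially, $\kappa$ is arbitrary, since views of length one have level $1<m$.

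On the next letter $(a,\mathrm{out}_{F'}([\eta a]_{m-1}))$, the signature shows whether such a suffix $v$ exists. If so, $\kappa(a)$ provides $F(v)$. The other entries of $\mathrm{out}_F([\eta a]_m)$ are the first components of the entries just read. So the step of $\mathcal B$ can be simulated.

It remains to compute the new value $\kappa(b)$ for each letter $b$. A view suffix of $\eta ab$ of level $m$ has one of two forms. If it is $vb$, its memory state is $\mathrm{next}([\eta a]_{m-1},\kappa(a),b)$. If it is $ub$ for a suffix $u\in C_{m-1}$ of $\eta a$, its memory state is $\mathrm{init}(u,b)$. Both tables occur in the list just read, and by (V3) the signature identifies the right one.

The number of states of $\mathcal B'$ and $\log|\Omega'|$ are bounded by $2^{\mathrm{poly}(N)}$. The transitions can be listed in time $2^{\mathrm{poly}(N')}$. ∎

**Theorem 3 (Upper Bound).** *Let $\Pi$ have width $w$. If $\Pi$ is relay-free, then $\mathrm{Synth}(\Pi)$ is in $(w+1)$-EXPTIME. For safety specifications, this bound holds for every $\Pi$.*

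*Proof.* Let $\Pi$ be relay-free. Lemma 2 and $w-1$ applications of Lemma 5 give a relay-free $1$-problem of size $N\leq\exp_w(\mathrm{poly}(|\varphi|))$.

For $m=1$, we have $C_{0}=\{\varepsilon\}$, and every outer word has length at most one. There are thus only $2^{\mathrm{poly}(N)}$ pairs $(E,S)$, and we test each of them. Conditions (C1) to (C3) concern finite graphs of polynomial size. Condition (C4) concerns a parity game with $2^{\mathrm{poly}(N)}$ positions and $O(N)$ priorities. By Lemma 4, this decides solvability in time $2^{\mathrm{poly}(N)}$.

For an arbitrary policy $\Pi$, let $\Pi'=\{\rho_0\cdots\rho_t\,\emptyset^\omega\mid\rho\in\Pi,\ t\geq0\}$. This is a relay-free policy. Since idle steps can be inserted freely, it has the same finite prefixes as $\Pi$, and hence the same width. A safety violation is witnessed by a finite prefix, so the same implementations satisfy a safety specification under $\Pi$ and under $\Pi'$. ∎

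**Theorem 4 (Lower Bound).** *For every policy $\Pi$ of width $w$, the problem $\mathrm{Synth}(\Pi)$ is $(w+1)$-EXPTIME-hard, even for safety specifications.*

The proof, in Appendix B.2, uses each instance as a yardstick for a younger one, which cannot know how the yardstick is aligned.

### 6.2 Policies with Relays

In the running example, an obligation forces an order-preserving bijection between the steps of two rounds. We use such bijections to compare words chosen by the implementation.

**Theorem 5 (Undecidability).** *If some schedule in $\Pi$ has a relay, then $\mathrm{Synth}(\Pi)$ is $\Sigma^0_1$-hard, even for co-safety specifications.*

*Proof.* We reduce from Post's correspondence problem [19], which is $\Sigma^0_1$-complete. Given finitely many pairs $(\alpha_i,\beta_i)_{i\in J}$ of nonempty words over an alphabet $A$, it asks for a nonempty index sequence with $\alpha_{i_1}\cdots\alpha_{i_n}=\beta_{i_1}\cdots\beta_{i_n}$. We take $J$ and $A$ to be disjoint and call them the two *sorts* of symbols.

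*Rounds.* Take the schedule $U$ and the relay $(p_j,e_j)$ with period $h\geq2$ from Lemma 1. Subscripts of the objects $L_r$, $W_r$, $Z_r$, and $\pi_r$ below are read modulo $h$. With an end marker $\#$, define

$$L_0=\{i\,\alpha_i\mid i\in J\}^+\#,\qquad L_r=\{i\,\beta_i\mid i\in J\}^+\#\quad(0<r<h).$$

Let $a_i$ be the input letter that restarts $U_i$ and, if $i=e_j$, also announces the *phase* $j\bmod h$ on additional input signals. For a sequence $\mathbf n=(n_0,n_1,\dots)$ of positive integers, obtain $x(\mathbf n)$ from $a_0a_1\cdots$ by inserting $n_j-1$ empty letters after each $a_{e_j}$. This input follows $\Pi$. *Round $j$* consists of $a_{e_j}$ and the letters inserted after it, so it has length $n_j$.

In each step, every replica outputs a symbol from $J\cup A\cup\{\#\}$ and may set a *mark*. In round $j$, we consider only the symbols of the *writer* $p_j$ and, for $j\geq1$, the marks of the *predictor* $p_{j-1}$. Let $y_j$ be the last symbol written in round $j$. For $j\ge1$, let $d_j=-1$ if the round contains no mark, $d_j=0$ if its first mark is in its last step, and $d_j=+1$ otherwise.

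*The Specification.* A monitor applies the following rules in every step, in the given order. Its first verdict is final.

1. Accept if the input so far is not a prefix of any $x(\mathbf n)$.
2. Suppose that a round $j\ge1$ ended in the previous step. Accept if $y_{j-1}$ and $y_j$ have different sorts. If $j\ge h$, also accept if $d_1,\dots,d_j$ include both $+1$ and $-1$, or if the last $h$ of them are $0$.
3. Suppose that the current step belongs to round $j$. Reject if the symbols written in this round do not form a prefix of a word in $L_j$. If $j\ge1$ and no earlier step of the round is marked, also reject if the current symbol is $\#$, or if it is marked and differs from $y_{j-1}$.
4. Accept if the current step belongs to a round and its symbol is $\#$.

The specification $\varphi$ states that the monitor eventually accepts, which is a co-safety property. All conditions in the rules are first-order definable. The sequence of nonempty input letters is a fixed ultimately periodic word, the phase is part of the input, and being a prefix of a word in $L_j$ is a local condition. Hence $\varphi$ can be computed as an LTL formula.

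*From a Solution to an Implementation.* Let $W_r\in L_r$ be the words for an index sequence that solves the instance. They all have the same subsequence of symbols of each sort. Let $\pi_r$ map the $i$-th position of a sort in $W_{r-1}$ to the $i$-th position of that sort in $W_r$.

An instance that is started with phase $r$ writes $W_r$ and measures the length $n$ of its first round. If $n<|W_r|$, it marks exactly step number $\pi_{r+1}(n)$ of the following round. Under this implementation, the monitor never rejects.

Suppose that it never accepts. By rules 1 and 4, there are infinitely many rounds, and each ends before $\#$ is written. By rule 2, all $y_j$ have the same sort. If $n_j$ is the $i_j$-th position of this sort in $W_j$, then $d_j=\operatorname{sgn}(i_j-i_{j-1})$. One of the two signs never occurs, so the bounded sequence $(i_j)$ is monotone and eventually constant. Then rule 2 accepts, a contradiction.

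*From an Implementation to a Solution.* Take any implementation that realizes $\varphi$, and consider the inputs $x(\mathbf n)$. The view of the writer depends only on the phase and on the time since the round began. So there are infinite words $W_r$ such that the first $n_j$ symbols of $W_j$ are written in round $j$.

The view of the predictor depends, in addition, only on $n_{j-1}$. So there are values $\pi_r(n)\in\{1,2,\dots\}\cup\{\infty\}$, giving the position of the first mark in a sufficiently long round, such that

$$d_j=\operatorname{sgn}\bigl(n_j-\pi_j(n_{j-1})\bigr).$$

**Step 1: Each $W_r$ is well formed up to its first $\#$.** Proceed by induction on $r<h$, and choose $n_0=\dots=n_{r-1}=1$. The symbols $y_0,\dots,y_{r-1}$ are then indices, so the monitor does not accept before round $r$. As $n_r$ is arbitrary, rule 3 shows that either $W_r$ has a prefix in $L_r$, or it is an infinite concatenation of the blocks that define $L_r$.

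Fix a sort. Let $Z_r$ be the set of positions of this sort in $W_r$ that are not preceded by $\#$. It is nonempty. Write $Z_r(i)$ for its $i$-th smallest element. If $n_j\in Z_j$ in all completed rounds, the monitor cannot have accepted before round $h$ begins. Rule 3, applied to the rounds $1,\dots,h$, therefore shows for all $r$ and all $n\in Z_{r-1}$:

> (a) Either $\pi_r(n)\in Z_r$ and the symbol at this position of $W_r$ equals the $n$-th symbol of $W_{r-1}$, or $\pi_r(n)=\infty$ and $Z_r$ is infinite.

Next, repeat a tuple $(n_0,\dots,n_{h-1})\in Z_0\times\dots\times Z_{h-1}$ forever. Then $d_1,d_2,\dots$ has period $h$, and the monitor can accept only because of these values. This gives:

> (b) For every such tuple, the values $d_1,\dots,d_h$ are all $0$ or include both signs.

**Step 2: $\pi_r$ is an order isomorphism from $Z_{r-1}$ onto $Z_r$.** We show by induction on $i$ that if one of the sets has an $i$-th element, then all do, and $\pi_r(Z_{r-1}(i))=Z_r(i)$ for all $r$.

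Suppose that $Z_{r-1}(i)$ exists and that $\pi_r$ maps it to $Z_r(i')$ for some $i'<i$. Consider the tuple that takes the $i$-th element of $Z_{r-1}$ and the $i'$-th element of every other set. Since $h\ge2$, the induction hypothesis gives the value $+1$ in phase $r-1$. The value in phase $r$ is $0$ by assumption, and all other values are $0$ by the induction hypothesis. This contradicts (b).

By (a), the element $Z_r(i)$ therefore exists and satisfies $Z_r(i)\le\pi_r(Z_{r-1}(i))$. Going around the cycle, we obtain this for all $r$. The tuple of the $i$-th elements thus produces no value $+1$. By (b), all its values are $0$, which completes the induction.

**Step 3: The sets $Z_r$ are finite.** Otherwise, all of them are infinite by Step 2. The choice $n_j=Z_j(j+1)$ then gives $d_j=+1$ for all $j\ge1$, and the monitor never accepts.

By Steps 1 and 3, the words $W_0$ and $W_1$ have prefixes in $L_0$ and $L_1$. By Step 2 and (a), these prefixes have the same subsequence of indices and the same subsequence of symbols from $A$. Their index sequence solves the correspondence problem. ∎

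For two replicas that are updated alternately, the update signal already determines the phase. The reduction then needs no input other than the update signals.

**Corollary 1.** *If $\Pi$ is not relay-free, then no computable function of $|\varphi|$ bounds the size of the smallest finite-state implementation of a realizable specification $\varphi$.*

*Proof.* With such a bound, Theorem 2 and exhaustive model checking would decide $\mathrm{Synth}(\Pi)$, contrary to Theorem 5. ∎

## 7 Related Work

Finkbeiner, Klein, and Metzger [8] introduce live synthesis and LiveLTL. They synthesize one new implementation against a given execution or a given predecessor. Nahabedian et al. [14] synthesize controllers that steer a running system through an update, and De Giacomo et al. [7] add finite-trace goals during execution. These works do not consider unboundedly many instances with overlapping lifetimes.

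The decidability of distributed synthesis under hierarchical information goes back to Peterson and Reif [16], Pnueli and Rosner [18], and Kupferman and Vardi [12]. Finkbeiner and Schewe [9] characterize the decidable architectures by the absence of information forks. Closest to our work are Berwanger, Mathew, and van den Bogaard [4], who allow the hierarchy to change along a play. All these results assume perfect recall. We take from this line of work the idea of eliminating the best-informed player first, and the nested yardsticks of the lower bound follow Peterson and Reif. The additional difficulty here is that the best-informed instance may be replaced infinitely often, and that its successors run the same programs. Bérard et al. [2] and Bollig et al. [5] classify two-process synthesis under changing communication links, where information is lost in transmission.

Alur, La Torre, and Madhusudan [1] study modular strategies, whose memory is reset at every invocation of a module, and prove 2EXPTIME-completeness for LTL. Only one invocation acts at a time. Our policies of width one are essentially a special case of their setting.

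Berwanger, Mathew, and Ramanujam [3] combine progress measures with Dickson's lemma to retract perfect-recall strategies that have finitely many finite knowledge states. The proof of Theorem 2 builds on this idea. It needs better-quasi-orders because one view is compatible with infinitely many older views. The counter in Section 6.1 adapts the pumping argument of bounded synthesis [10].

## 8 Conclusion

We classified live synthesis for synchronous replicas with a common input under all ω-regular policies that leave the timing of updates free. Relays determine whether the problem is decidable, and the width determines the exact complexity of the decidable cases. Safety specifications can be handled under every policy. Obligations cause undecidability precisely when the policy lets them be passed along an endless chain of overlapping instances. Even then, a search through finite-state implementations succeeds whenever the specification is realizable. Private inputs, unannounced restarts, and policies with timing constraints lie outside this classification.

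## A Additional Definitions

LiveLTL [8] evaluates the specification of a replaced implementation, given in positive normal form, as in LTL, except that release operators range only over the steps before the update. Fix a replica $p$ and write $u=up_p$. Let $\varphi^\flat$ result from $\varphi$ by replacing every release subformula with *true*. Let $\varphi^\sharp$ leave literals unchanged, commute with $\wedge$ and $\vee$, and satisfy

$$\begin{aligned}
(\mathsf X\varphi)^\sharp&=\mathsf X\bigl((\neg u\wedge\varphi^\sharp)\vee(u\wedge\varphi^\flat)\bigr),\\
(\varphi\,\mathsf U\,\psi)^\sharp&=(\varphi^\sharp\wedge\mathsf X\neg u)\ \mathsf U\ \Bigl(\psi^\sharp\vee\bigl(\varphi^\sharp\wedge\mathsf X(u\wedge(\varphi\,\mathsf U\,\psi)^\flat)\bigr)\Bigr),\\
(\varphi\,\mathsf R\,\psi)^\sharp&=(\varphi^\sharp\vee\mathsf Xu)\ \mathsf R\ \psi^\sharp.
\end{aligned}$$

From the update on, the LiveLTL meaning of $\varphi$ is $\varphi^\flat$. By structural induction, $\varphi^\sharp$ holds in a step exactly if $\varphi$ holds there in the LiveLTL semantics for the next restart of $p$. If version $\nu$ has the specification $\varphi_\nu$ and is selected by the input $\mathit{ver}_{p,\nu}$, we use the conjunct $\mathsf G(up_p\wedge \mathit{ver}_{p,\nu}\to\varphi_\nu^\sharp)$. It has linearly many distinct subformulas.

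## B Proofs

### B.1 Finite-State Implementations

We use the following facts about better-quasi-orders (bqos) [13, 15].

- Well-orders and finite quasi-orders are bqos. Bqos are closed under finite products and under inverse images.
- The subsets of a bqo form a bqo when $Y\le Y'$ means that every element of $Y'$ is above some element of $Y$.
- Every subset $Y$ of a bqo has a *finite basis*, that is, a finite subset $Y_0$ with $Y_0\le Y$.

**Theorem 2 (restated).** *Under every policy, every realizable LTL specification has a finite-state implementation. In particular, $\mathrm{Synth}(\Pi)\in\Sigma^0_1$, and an implementation can be computed whenever one exists.*

*Proof.* The second sentence follows from the first by enumerating and model checking the finite-state implementations. By Lemma 2, it suffices to turn a solution $F$ of an arbitrary $m$-problem into a finite-state solution.

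*Ranks.* For reachable nodes $\xi,\xi'$ of the run graph of $F$, write $\xi'\prec\xi$ if $\xi'$ is accepting and a nonempty path leads from $\xi$ to $\xi'$. This relation is well-founded, because $F$ is a solution. Define the ordinal

$$\mathrm{rk}(\xi)=\sup\{\mathrm{rk}(\xi')+1\mid\xi'\prec\xi\}.$$

Along an edge from a reachable node, the rank does not increase, and it decreases if the target is accepting. Unreachable nodes receive an ordinal $\infty$ that is larger than all these ranks.

*The Suffix Tree.* For a nonempty $v\in C_m$, let $\mathrm{par}(v)$ be its longest proper suffix in $C_m$. By (V2), this makes $C_m$ a tree of height at most $m$ with root $\varepsilon$. The list $\mathrm{out}_F(c)$ consists of the values of $F$ on the path from $c$ to the root.

For nodes $u,v$ of equal depth, we define $u\sqsubseteq v$ by induction from depth $m$ up to the root. It holds if

- $\mathrm{sig}(u)=\mathrm{sig}(v)$ and $F(u)=F(v)$,
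- $\mathrm{rk}(u,q)\le\mathrm{rk}(v,q)$ for all $q\in Q$, and
- for every child $v'$ of $v$ there is a child $u'$ of $u$ with $u'\sqsubseteq v'$.

By the closure properties above, $\sqsubseteq$ is a bqo at each depth. For every node, choose a finite basis of its set of children.

We define a map $\theta:C_m\to C_m$ with $\theta(v)\sqsubseteq v$, starting from $\theta(\varepsilon)=\varepsilon$. If $v'$ is a child of $v$, then some child of $\theta(v)$ is below $v'$. So some element of the chosen basis of the children of $\theta(v)$ is below $v'$, and we take it as $\theta(v')$. The image of $\theta$ is a finitely branching tree of bounded height, hence finite. Moreover, $\theta$ preserves depth and commutes with $\mathrm{par}$. Therefore $\mathrm{out}_F(\theta(c))=\mathrm{out}_F(c)$.

*The Transition System.* Define

$$s(\varepsilon)=\varepsilon,\qquad s(va)=\theta\bigl(s(v)\,a\bigr)\quad\text{for } va\in C_m.$$

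We show by induction on $|v|$ that $s(v)$ is well defined, that $\mathrm{sig}(s(v))=\mathrm{sig}(v)$, and that $s(\mathrm{par}(v))=\mathrm{par}(s(v))$ for $v\neq\varepsilon$.

Let $c=u_0,u_1,\dots,u_i=\varepsilon$ be the suffixes of $c$ in $C_m$. By the induction hypothesis, the suffixes of $s(c)$ in $C_m$ are $s(u_0),\dots,s(u_i)$, with the same signatures. By (V3), $u_ja$ lies in $C_m$ exactly if $s(u_j)a$ does, and then their signatures agree. By (V1), these words are all the nonempty suffixes in $C_m$ of $ca$ and of $s(c)a$, respectively. Since $s(u_ja)=\theta(s(u_j)a)$, and $\theta$ preserves signatures and commutes with $\mathrm{par}$, the claims hold for $ca$ if $ca\in C_m$. The same correspondence shows, for all $c\in C_m$ and $a\in\Sigma$, that

$$s([ca]_m)=\theta\bigl([s(c)\,a]_m\bigr).$$

The strategy $F'=F\circ s$ is computed by a transition system whose states form the finite image of $\theta$. Transitions that leave $C_m$ are chosen arbitrarily.

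*Correctness.* Since $s$ commutes with $\mathrm{par}$, we have $\mathrm{out}_{F'}(c)=\mathrm{out}_F(s(c))$. Consequently,

$$\mathrm{out}_{F'}([ca]_m)=\mathrm{out}_F\bigl([s(c)a]_m\bigr).$$

An edge from $(c,q)$ to $([ca]_m,q')$ in the run graph of $F'$ thus gives an edge from $(s(c),q)$ to $([s(c)a]_m,q')$ in the run graph of $F$. If $\mathrm{rk}(s(c),q)<\infty$, it follows that

$$\mathrm{rk}\bigl(s([ca]_m),q'\bigr)\le\mathrm{rk}\bigl([s(c)a]_m,q'\bigr)\le\mathrm{rk}\bigl(s(c),q\bigr),$$

where the second inequality is strict if $q'$ is accepting. The initial node has rank below $\infty$. An accepting path for $F'$ would therefore yield an infinite decreasing sequence of ordinals. Hence $F'$ is a solution. ∎

### B.2 The Lower Bound

**Theorem 4 (restated).** *For every policy $\Pi$ of width $w$, the problem $\mathrm{Synth}(\Pi)$ is $(w+1)$-EXPTIME-hard, even for safety specifications.*

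*Proof.* Fix an alternating Turing machine $\mathcal M$ that works in space $\exp_w(n)$, where $n\geq1$ is polynomial in the length of its input word. We may assume that all computations halt, that every configuration has two successors, and that both successors of a halting configuration are that configuration itself. Then $\mathcal M$ accepts exactly if the existential player can avoid the rejecting state. Let

$$T_0=2^n,\qquad T_j=T_{j-1}\cdot2^{T_{j-1}},$$

so that $T_{w-1}\ge\exp_w(n)$.

*Tests.* By the definition of width, some schedule in $\Pi$ begins with updates $U_0,\dots,U_e$ after which $w$ instances are running that were started by updates $e_1<\dots<e_w$. They belong to distinct replicas. We call them *workers* $1,\dots,w$.

We add the inputs *stop* and *move*. A *test* is a finite input word whose updates are exactly $U_0,\dots,U_e$, starting in step $0$, and in which *stop* holds exactly in the last step. Every test is a prefix of an input that follows $\Pi$. The specification demands that, if the input begins with a test, then the checks below succeed on that test. This is a safety property.

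*Ticks and Windows.* Worker 1 outputs an $n$-bit counter $z$. We check that it increases by one modulo $2^n$ in every step up to and including the stop. A step of worker 1 is a *$0$-tick* if $z$ has the same value there as at the stop, which is expressed by

$$\bigwedge_{i=1}^n\Bigl(z_i\leftrightarrow\bigl(\neg \mathit{stop}\ \mathsf U\ (\mathit{stop}\wedge z_i)\bigr)\Bigr).$$

All further checks refer only to steps before the stop. For $1\le j<w$, we will define *$j$-ticks* from the outputs of worker $j$. We show by induction that every correct implementation has the following property, where an instance has age $0$ in its first step.

> $(*_j)$ In every test, the $j$-ticks are exactly the steps before the stop in which the age of worker $j$ is $-1$ modulo $T_j$.

A *window* of worker $j$ is a pair $t<t'$ of consecutive $(j-1)$-ticks during its life and before the stop. Assume that $j=1$ or that $(*_{j-1})$ holds. Then every window has $t'=t+T_{j-1}$.

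Conversely, let $\eta$ be a prefix of a test without *stop*, and let $t$ and $t+T_{j-1}$ be steps of worker $j$ in $\eta$. We can turn these steps into a window without changing what the worker has read. For $j=1$, complete $\eta$ to a test whose stop is congruent to $t$ modulo $T_0$. For $j>1$, insert idle steps immediately before update $e_j$ until the former step $t$ is a $(j-1)$-tick, and complete the result to a test. Worker $j$ does not see the inserted steps.

Hence, if a condition on the inputs and outputs of worker $j$ is checked on all windows, it holds for *all* pairs of its steps at distance $T_{j-1}$. Any such prefix $\eta$ can also be extended by idle steps, so checks that look ahead constrain every output produced on $\eta$.

*Blocks.* Each worker outputs two flags, *first* and *last*. We check that *first* holds in its initial step, and that *last* holds exactly if *first* holds in the next step. On each window, we check that *first* holds exactly once in $[t,t')$. The flags therefore divide the life of worker $j$ into blocks of length $T_{j-1}$.

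*Workers $j<w$.* These workers output a digit $b$ and a carry $c$. We check that $b=0$ throughout the first block, that $c=1$ at the start of each block, and that $c(t)=c(t-1)\wedge b(t-1)$ in all other steps. On each window, we check that $b(t')=b(t)\oplus c(t)$.

The blocks then count in binary modulo $2^{T_{j-1}}$. A $j$-tick is a step before the stop in which worker $j$ outputs $\mathit{last}\wedge b\wedge c$. This happens exactly at the end of each block of ones, which proves $(*_j)$.

*Worker $w$.* In each step, this worker outputs a tape cell, consisting of a tape symbol and possibly a state. It also outputs two bits $b_\forall$ and $b_\exists$. We check that both bits are constant on each block, and that $b_\forall$ equals the input *move* in the first step of the block. We also check that the first block spells the initial configuration and that the rejecting state never occurs.

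On each window, we check that the cell at $t'$ is the one prescribed by the cell at $t$ and its neighbors in the same block. Here $b_\forall(t)$ selects the successor of a universal configuration, and $b_\exists(t)$ selects that of an existential one.

In a correct implementation, the blocks thus form a computation of $\mathcal M$ that never rejects and in which the environment makes the universal choices. The bit $b_\exists$ of a block does not depend on inputs in later blocks. Fixing *move* to false except at the start of universal blocks therefore gives a winning strategy for the existential player.

Conversely, suppose that $\mathcal M$ accepts. The workers produce the intended flags and counters as functions of their age, and worker $w$ follows a winning strategy. Every window of worker $j$ then has length $T_{j-1}$, and all checks succeed.

*Size.* Three predicates depend on $n$ or on the input word: being a $0$-tick, incrementing $z$ correctly, and spelling the initial configuration up to the end of the block or the stop. Each has an LTL formula of polynomial size. In terms of these predicates, the specification is a first-order sentence that depends only on $\Pi$ and $\mathcal M$. Translating this fixed sentence into LTL and substituting the three formulas gives a polynomial-time reduction. ∎
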